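# Too Many Lags: A Sharp Limit to Identification in Censored Nonlinear SVARs

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffy and Mavroeidis (2026) show that a fully observed nonlinear structural vector autoregression (SVAR) is identified up to an orthogonal matrix, under conditions that allow any upper bound $k$ on the lag order. We show that this cannot extend to models with a censored variable, such as an interest rate at the zero lower bound. Let $k_0$ be the true lag order, and $r\geq1$ the longest lag at which the latent shadow rate enters. For every Lipschitz model with a piecewise smooth, bi-Lipschitz left-hand side and a positive $C^1$ shock density, nonparametric identification fails once $k\geq k_0+r$.

This bound is attained. Under rank and range conditions, a Gaussian model that is linear in the shadow rate is identified among all Lipschitz models, up to an orthogonal matrix and a relabelling of the shadow rate, if and only if $k<k_0+r$. For a generic Gaussian censored and kinked SVAR in two or more variables, this means $k\leq2k_0-1$. With more lags, even the sign of the average response to the shadow rate is unidentified. For nonlinear and non-Gaussian models satisfying completeness and rank conditions, the same threshold is exact for compactly supported perturbations. In smooth models, requiring those perturbations to be smooth raises it by exactly one lag.

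## 1 Introduction

Duffy and Mavroeidis (2026; henceforth DM) study the endogenously nonlinear SVAR

$$f_0(z_t)=\boldsymbol f_1(\boldsymbol z_{t-1})+\varepsilon_t,\qquad \varepsilon_t\sim_{\text{i.i.d.}}[0,I_p],\tag{1.1}$$

where $\boldsymbol z_{t-1}=(z_{t-1},\ldots,z_{t-k})$, and the two functions and the shock density $\varrho$ are unknown. Subject to regularity conditions, their Theorem 2.2 may be summarised as follows.

> **(ID)** If $z_t$ is observed, then $(f_0,\boldsymbol f_1)$ is identified up to an orthogonal matrix $Q$, whatever upper bound $k$ is placed on the lag order.

A leading motivation for (1.1) is the zero lower bound. In the censored and kinked SVAR (CKSVAR) of Mavroeidis (2021), the first element $y_t$ of $z_t$ is the policy rate when positive, and an unobserved 'shadow rate' when negative (see also Aruoba et al., 2022). DM point out, in their Section 3.2, that such censoring lies outside their theorem. This paper asks how far (ID) can be extended to cover it.

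The units of the shadow rate are plainly unidentified, but they have no bearing on how observables respond to shocks. We therefore call the censored model *identified* if it is determined up to $Q$ and a relabelling of the shadow rate. Let $k_0$ be the true lag order, and let $r$, with $1\leq r\leq k_0$, be the longest lag at which the shadow rate enters. Our main finding is:

> **(IDᶜ)** With censoring, identification fails if $k\geq k_0+r$. For Gaussian models that are linear in the shadow rate, it holds if $k<k_0+r$.

Both statements concern a nonparametric space of globally Lipschitz models. The first requires only that $f_0$ be piecewise smooth (Theorem 2.1). The second requires rank and range conditions, which generic CKSVARs with $p\geq2$ satisfy (Theorem 3.1). Gaussianity and linearity are there properties of the data generating process, and are not imposed on its competitors. Thus a generic four-lag CKSVAR is nonparametrically identified if one allows for seven lags, and is not if one allows for eight.

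The failure is substantive. In the Gaussian linear case, the closure of the identified set for the one-step response to the shadow rate grows from a single function to all rearrangements of that function (Theorem 3.2). Nor does smoothness cure it: with one further lag, it occurs under arbitrarily small $C^\infty$ perturbations (Theorem 2.1). Under completeness and rank conditions, both thresholds are exact for compactly supported perturbations, without Gaussianity or linearity (Theorem 2.2).

The threshold may be read as an order condition. The arguments of $\boldsymbol f_1(\boldsymbol z_{t-1})$ include up to $k$ latent values. The oldest $k_0$ of these are shifted directly by observations dated before $t-k$, which are excluded from $\boldsymbol f_1$. The newest $r-1$ directly affect observations dated after $t$. These two groups cover all $k$ lags precisely when $k\leq k_0+r-1$.

Our results relate to several strands of the literature. DM build on work on nonlinear simultaneous equations, notably Matzkin (2008), while the results of Mavroeidis (2021) are parametric. Gao and Sick (2026) study a first-order system with conditionally Gaussian noise that is fully observed on only part of its state space. They identify it there, and note that consecutive pairs of observations need not determine the dynamics elsewhere. Our preliminary Proposition 2.1 is close in spirit to their result. The use of past and future observations as instruments for a latent state follows Hu and Shum (2012), who take the Markov order as given. Measure-preserving maps are a familiar obstruction to identifying latent variables (Hyvärinen and Pajunen, 1999; Xi and Bloem-Reddy, 2023). Our contribution is to show that such maps can be concealed within (1.1), leaving the law of the entire observed process unchanged, and to determine how many lags this takes.

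*Notation.* We write $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. A generic argument of $\boldsymbol f_1$ is $\boldsymbol\xi=(\xi_1,\ldots,\xi_k)$, where $\xi_i\in\mathbb R^p$ is the $i$th lag and $s_i$ is its first element. 'Off the kinks' means at points where no such first element is zero. 'Lipschitz' means globally Lipschitz, and 'a.e.' refers to Lebesgue measure.

## 2 Observational equivalence and identification

### 2.1 The censored nonlinear SVAR

Let $z_t=(y_t,x_t)\in\mathbb R\times\mathbb R^{p-1}$ follow (1.1). We observe only

$$o_t=o(z_t):=(y_t^+,x_t).$$

Let $\mathscr D:=\{(y,x)\mid y>0\}$ be the uncensored region.

**Assumption PS.** *The parameter space consists of all $(\tilde f_0,\tilde{\boldsymbol f}_1,\tilde\varrho)$ such that:*

1. *$\tilde f_0$ is a bi-Lipschitz bijection of $\mathbb R^p$, with $\tilde f_0(0)=0$;*
2. *$\tilde{\boldsymbol f}_1:\mathbb R^{kp}\to\mathbb R^p$ is Lipschitz;*
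3. *$\tilde\varrho$ is a strictly positive $C^1$ density, with mean zero and variance $I_p$.*

*The true parameters $(f_0,\boldsymbol f_1,\varrho)$ belong to this space.*

This is a subset of DM's parameter space, which imposes only local Lipschitz conditions. By their Proposition 3.1, it accommodates their invertible piecewise linear and threshold affine SVARs, and the kernel-smoothed versions of these.

Two parametrisations are *observationally equivalent* if they give the same law to $\{o_t\}_{t\geq1}$, conditional on a.e. initial history $\boldsymbol z_0\in\mathscr D^k$. This compares the whole future, including spells of any length at the bound. By Scheffé's lemma the finite-dimensional laws are continuous in $\boldsymbol z_0$, so they then agree for every $\boldsymbol z_0\in\mathscr D^k$.

A *relabelling* is a bi-Lipschitz bijection $\psi$ of $\mathbb R^p$ with $o\circ\psi=o$. For any relabelling $\psi$ and orthogonal $Q$, the parameters

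$$\tilde f_0=Qf_0\circ\psi,\qquad \tilde{\boldsymbol f}_1(\boldsymbol\xi)=Q\boldsymbol f_1[\psi(\xi_1),\ldots,\psi(\xi_k)],\qquad \tilde\varrho(\varepsilon)=\varrho(Q^\top\varepsilon)\tag{2.1}$$

generate the same observables from the shocks $Q\varepsilon_t$. We say that the model is *identified* if every observationally equivalent parametrisation has the form (2.1).

Our positive results need the following conditions on the true parameters.

**Assumption DGP.**

1. *$\{f_0(z)-\boldsymbol f_1(\boldsymbol\xi)\mid z\in\mathscr D,\ \boldsymbol\xi\in\mathscr D^k\}=\mathbb R^p$, and $\operatorname{rk}D\boldsymbol f_1=p$ a.e. on $\mathscr D^k$.*
2. *$\varrho$ is $C^2$ near some local maximiser $\varepsilon^\ast$, where its Hessian is negative definite. Also $\varrho(\varepsilon)\leq C(1+\lVert\varepsilon\rVert)^{-2}$ for some $C<\infty$.*
3. *If $g$ is bounded and measurable, and $\int g(u)\varrho(u-w)\,\mathrm du=0$ for all $w$ in a nonempty open set, then $g=0$ a.e.*

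*Remark 2.1.* (i). DGP.1 adapts DM's surjectivity condition: each value of the shock must be compatible with some uncensored transition. The condition on the mode is also theirs.

(ii). DGP.3 is a bounded completeness condition. It holds for Gaussian and multivariate Student densities. For these the integral is analytic in $w$, and so vanishes everywhere. Their characteristic functions have no zeros, whence $g=0$ by Wiener's theorem (see Mattner, 1993).

The next result reduces the problem to the values of $\boldsymbol f_1$ at censored histories. All proofs appear in the appendices.

**Proposition 2.1.** *Suppose PS and DGP hold. Then every observationally equivalent parametrisation can be brought, by a transformation of the form (2.1), to the form $(f_0,\tilde{\boldsymbol f}_1,\varrho)$, with $\tilde{\boldsymbol f}_1=\boldsymbol f_1$ on $\mathscr D^k$.*

Accordingly, we call a Lipschitz function $\delta:\mathbb R^{kp}\to\mathbb R^p$ an *undetectable perturbation* if $(f_0,\boldsymbol f_1+\delta,\varrho)$ is observationally equivalent to $(f_0,\boldsymbol f_1,\varrho)$.

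A nonzero undetectable perturbation always entails a failure of identification, since $f_0=Qf_0\circ\psi$ forces $Q=I_p$ and $\psi=\mathrm{id}$. It also changes the map from shocks to observables. To see this, follow a path to the first date at which $\delta\neq0$, and then choose a shock that takes the true model off the bound. Conversely, under DGP, the model is identified if zero is the only undetectable perturbation.

### 2.2 The limit imposed by the lag order

Let $k_0$ be the largest $i$ such that $\boldsymbol f_1$ depends on $\xi_i$. Let $r$ be the largest $i$ such that, for some value of its other arguments, $\boldsymbol f_1$ is nonconstant in $s_i\in(-\infty,0]$. We suppose throughout that $r\geq1$. Some of our results require these last lags to enter nondegenerately.

**Assumption LAG.** *For every value of the remaining arguments:*

1. *$\xi_{k_0}\mapsto\boldsymbol f_1(\boldsymbol\xi)$ maps each nonempty open subset of $\mathscr D$ to a set with nonempty interior;*
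2. *$s_r\mapsto\boldsymbol f_1(\boldsymbol\xi)$ is bi-Lipschitz from $(-\infty,0]$ onto its image.*

We call the model *smooth* if $\varrho$ is $C^\infty$, and $f_0$ and $\boldsymbol f_1$ are $C^\infty$ off the kinks.

**Theorem 2.1.** *Suppose PS holds.*

*(i) If $f_0$ is $C^2$ on an open set of full measure, and $k\geq k_0+r$, then there is a nonzero undetectable perturbation with compact support. In particular, the model is not identified.*

*(ii) If the model is smooth, LAG.2 holds, and $k\geq k_0+r+1$, then there is a sequence of nonzero, compactly supported, $C^\infty$ undetectable perturbations that tends to zero uniformly, together with the derivatives of each order.*

**Example 2.1** (latent Tobit autoregression). Let $y_t=\alpha y_{t-1}+\varepsilon_t$, with $\alpha\in(0,1)$ and Gaussian shocks, so that $k_0=r=1$. A competitor with $k=2$ is

$$\tilde y_t=\alpha\zeta(\tilde y_{t-1},\tilde y_{t-2})+\varepsilon_t.$$

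Here $\zeta(s_1,s_2)=s_1$ unless $s_1\in[-2,-1]$ and $s_2\in[1,2]$. On that rectangle, $\zeta(\cdot,s_2)$ folds $[-2,-1]$ onto itself while preserving the $N[\alpha s_2,1]$ distribution. Then $\zeta(\tilde y_t,\tilde y_{t-1})$ is a Gaussian AR(1) process with the same positive part as $\tilde y_t$. The second lag serves only to tell the competitor which distribution to preserve. ∎

Neither threshold in Theorem 2.1 can be lowered for perturbations of this kind.

**Theorem 2.2.** *Suppose PS, DGP and LAG hold, and let $\delta$ be an undetectable perturbation. Then $\delta=0$ in each of the following cases:*

*(i) $k=k_0$;*

*(ii) $k<k_0+r$, and $\delta$ has compact support;*

*(iii) $k=k_0+r$, $\delta$ has compact support, and $\boldsymbol f_1+\delta$ is $C^1$ off the kinks.*

*Remark 2.2.* (i). For a smooth model satisfying PS, DGP and LAG, a nonzero, compactly supported, undetectable perturbation thus exists if and only if $k\geq k_0+r$. A $C^\infty$ one exists if and only if $k\geq k_0+r+1$. When $r=1$, such a model is identified if and only if $k=k_0$.

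(ii). The competitors in Theorem 2.1 share the true $f_0$ and $\varrho$. Restrictions on $Q$, or knowledge of the shock distribution, therefore cannot restore identification. In case (ii), neither can strict sign restrictions on derivatives of $\boldsymbol f_1$, since a small enough perturbation preserves them.

(iii). These perturbations are not additively separable across lags, so they do not conflict with the parametric results of Mavroeidis (2021). They show that with censoring, some restriction on the number of lags, or on how they enter, is needed for identification. For (ID), any finite $k$ will do, and no separability across lags is required.

## 3 Models that are linear in the shadow rate

### 3.1 Identification

We now exhibit a class of models for which Theorem 2.1(i) is sharp against every competitor in the parameter space. Suppose that the data are generated by

$$g_0(o_t)+\phi_0y_t^-=g_1(o_{t-1},\ldots,o_{t-k_0})+\sum_{i=1}^r\phi_iy_{t-i}^-+\varepsilon_t,\qquad\varepsilon_t\sim_{\text{i.i.d.}}N[0,I_p],\tag{3.1}$$

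where $1\leq r\leq k_0$ and $\phi_r\neq0$. The observables may enter nonlinearly.

**Assumption LIN.** *The true parameters have the form (3.1) and satisfy DGP.1. For every value of the other lags, $\xi_{k_0}\mapsto\phi_0^\top\boldsymbol f_1(\boldsymbol\xi)$ maps $\mathscr D$ onto $\mathbb R$.*

**Theorem 3.1.** *Suppose PS and LIN hold. Then the model is identified if and only if $k<k_0+r$.*

**Example 3.1** (CKSVAR). Let $p\geq2$, and consider the Gaussian model

$$\Phi_0o_t+\phi_0y_t^-=c+\sum_{i=1}^{k_0}(\Phi_io_{t-i}+\phi_iy_{t-i}^-)+\varepsilon_t,\qquad\Phi_i=[\phi_i^+,\Phi_i^x].$$

PS holds under the coherency condition $\det\Phi_0\cdot\det[\phi_0,\Phi_0^x]>0$ (DM, Proposition 3.1). LIN holds with $r=k_0$ if

$$\phi_{k_0}\neq0,\qquad\det\Phi_{k_0}\neq0,\qquad\phi_0^\top\Phi_{k_0}^x\neq0,\qquad e_1^\top\Phi_0^{-1}\Phi_{k_0}^x\neq0,$$

where $e_1$ is the first unit vector. The last condition lets $x_{t-k_0}$ lift $y_t$ above zero for any given shock, as DGP.1 requires. All four conditions hold outside a null set of coefficients. Hence almost every coherent Gaussian CKSVAR of order $k_0$ is nonparametrically identified if and only if $k\leq2k_0-1$. ∎

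*Remark 3.1.* (i). Completeness arguments alone do not deliver Theorem 3.1. An instrument that is excluded from the competitor's right-hand side at one date still enters it, in an unknown way, at earlier dates. We show that these unknown terms affect the likelihood by a locally bounded factor, whereas the instrument tilts the law of the shadow rate without bound. This is a form of identification at infinity (cf. Chamberlain, 1986).

(ii). That argument uses the global Lipschitz condition in PS.2. We do not know whether the 'if' part holds against competitors that are only locally Lipschitz. Nor do we know whether compact support can be dropped from Theorem 2.2(ii)–(iii) in general. Theorem 2.1 applies a fortiori to DM's larger parameter space.

### 3.2 Impulse responses beyond the threshold

Fix a history $\boldsymbol z_0\in\mathscr D^k$, a value $x_1$, and a bounded measurable function $\chi$ of the observables. For $y<0$ and $h\geq1$, define

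$$R_h(y):=\mathbb E[\chi(o_{1+h})\mid z_1=(y,x_1),\boldsymbol z_0].$$

In (3.1), varying $y$ amounts to varying $\varepsilon_1$ in the direction $\phi_0$. Thus $R_h$ traces out the response to the shock that moves only the shadow rate on impact.

Let $\nu$ be the law of $y_1$ given $(\boldsymbol z_0,x_1)$ and $y_1<0$, which is a truncated Gaussian. Write $R_h^\delta$ for the counterpart of $R_h$ under $(f_0,\boldsymbol f_1+\delta,\varrho)$.

**Theorem 3.2.** *Suppose PS and LIN hold, and $k\geq k_0+r$.*

*(i) For every measurable $\nu$-preserving map $\zeta$, there are undetectable perturbations $\delta_n$ such that $R_h^{\delta_n}\to R_h\circ\zeta$ in $L^1(\nu)$, for every $h\geq1$.*

*(ii) The $L^1(\nu)$-closure of $\{R_h^\delta\mid\delta\text{ is undetectable}\}$ contains every function with the same $\nu$-distribution as $R_h$. For $h=1$ it contains no others.*

*Remark 3.2.* Consider the average response $\operatorname{cov}_\nu[y,R_h(y)]/\operatorname{var}_\nu(y)$. Unless $R_h$ is a.e. constant, its increasing and decreasing rearrangements make this quantity strictly positive and strictly negative respectively. Its sign is therefore unidentified, even given $Q$. For $h=1$, these two rearrangements give the sharp bounds.

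## A Reduction of the problem

Throughout the appendices, $V:=f_0(\mathscr D)$. This set is open and connected.

### A.1 Preliminaries

**Lemma A.1.** *Suppose DGP.3 holds. Let $\sigma$ be a signed Radon measure whose total variation on unit balls is uniformly bounded. If $\int\varrho(u-w)\,\sigma(\mathrm du)=0$ for all $w$ in a nonempty open set, then $\sigma=0$. The same holds with $\varrho(w-u)$ in place of $\varrho(u-w)$.*

*Proof.* Let $K$ be a continuous density supported on a small ball about zero. Then $\sigma\ast K$ is bounded. By Fubini's theorem it satisfies the hypothesis of DGP.3 on a smaller open set, and so vanishes. Shrinking the support of $K$ gives $\sigma=0$. The last claim follows by reflecting $\sigma$. ∎

In particular, if $c\varrho(u-w)=c'\varrho(u'-w)$ for an open set of $w$, with $c>0$, then $u=u'$ and $c=c'$.

### A.2 Proof of Proposition 2.1

Let $(\tilde f_0,\tilde{\boldsymbol f}_1,\tilde\varrho)$ be observationally equivalent to the true parameters, and put $m:=\tilde f_0\circ f_0^{-1}$. Equating the densities of $z_1$ on $\mathscr D$ gives

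$$\tilde\varrho[m(v)-\tilde{\boldsymbol f}_1(\boldsymbol\xi)]\,\gamma(v)=\varrho[v-\boldsymbol f_1(\boldsymbol\xi)]\tag{A.1}$$

for each $\boldsymbol\xi\in\mathscr D^k$ and a.e. $v\in V$, where $\gamma=\lvert\det Dm\rvert$. Hence $\gamma$ has a continuous positive version on $V$, for which (A.1) holds on all of $V\times\mathscr D^k$. The first step below localises an argument of DM.

**(i) Claim: $m$ is affine on some ball.**

Let $\ell=\log\varrho$ and $\tilde\ell=\log\tilde\varrho$. By DGP.1, the open set $U:=\{\boldsymbol\xi\in\mathscr D^k\mid\boldsymbol f_1(\boldsymbol\xi)+\varepsilon^\ast\in V\}$ is nonempty. Call $\boldsymbol\xi\in U$ regular if $\boldsymbol f_1$ and $\tilde{\boldsymbol f}_1$ are differentiable there, with $\operatorname{rk}D\boldsymbol f_1=p$. Almost every point of $U$ is regular. At such a point, for all $v\in V$,

$$D\tilde{\boldsymbol f}_1(\boldsymbol\xi)^\top\nabla\tilde\ell[m(v)-\tilde{\boldsymbol f}_1(\boldsymbol\xi)]=D\boldsymbol f_1(\boldsymbol\xi)^\top\nabla\ell[v-\boldsymbol f_1(\boldsymbol\xi)].$$

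By DGP.2, $\nabla\ell$ maps a neighbourhood of $\varepsilon^\ast$ bijectively onto a neighbourhood of zero. Thus $D\tilde{\boldsymbol f}_1(\boldsymbol\xi)$ also has rank $p$, and either gradient vanishes if and only if the other does.

Fix a regular $\boldsymbol\xi^0$. Since $m$ is a homeomorphism, it follows that

$$\tilde\varepsilon^\ast:=m[\boldsymbol f_1(\boldsymbol\xi^0)+\varepsilon^\ast]-\tilde{\boldsymbol f}_1(\boldsymbol\xi^0)$$

is an isolated critical point of $\tilde\ell$. The same expression is a critical point at every regular $\boldsymbol\xi$. By continuity, therefore,

$$\tilde{\boldsymbol f}_1(\boldsymbol\xi)=m[\boldsymbol f_1(\boldsymbol\xi)+\varepsilon^\ast]-\tilde\varepsilon^\ast\tag{A.2}$$

on a neighbourhood $U_0\subset U$ of $\boldsymbol\xi^0$. Since $D\boldsymbol f_1(\boldsymbol\xi^0)$ is onto, $\boldsymbol f_1(U_0)$ contains an open ball $W$, by the usual application of Brouwer's theorem.

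For $v,v'\in W+\varepsilon^\ast$, (A.1) and (A.2) give

$$\tilde\ell[\tilde\varepsilon^\ast+m(v)-m(v')]+\log\gamma(v)=\ell(\varepsilon^\ast+v-v').$$

Taking $v'=v$ shows that $\gamma$ is constant there. Now let $m$ be differentiable at $v'$, and take $v=m^{-1}[m(v')+\lambda d]$. With $H:=-D^2\ell(\varepsilon^\ast)$,

$$\lim_{\lambda\to0}\lambda^{-2}[\tilde\ell(\tilde\varepsilon^\ast+\lambda d)-\tilde\ell(\tilde\varepsilon^\ast)]=-\tfrac12d^\top Dm(v')^{-\top}H\,Dm(v')^{-1}d.$$

The left side does not involve $v'$. Hence $Dm^\top\tilde H\,Dm=H$ a.e. on $W+\varepsilon^\ast$, for a fixed positive definite $\tilde H$.

In the norms defined by $H$ and $\tilde H$, both $m$ and its inverse are then locally 1-Lipschitz. So $m$ preserves distances on a smaller ball, and is affine there. Shrink $W$ accordingly, and let $A$ be the linear part of $m$ on $W+\varepsilon^\ast$.

**(ii) Claim: $A$ is orthogonal, and accounts for all differences off the bound.**

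Put $\bar m=A^{-1}m$ and $\bar{\boldsymbol f}_1=A^{-1}\tilde{\boldsymbol f}_1$. By (A.1) and (A.2), there is a constant $c$ such that

$$\tilde\varrho\{A[\bar m(v)-w-c]\}=\varrho(v-w)/\gamma(v),\qquad v\in V,\ w\in W.$$

For nearby $v,v'\in V$, let $d=\bar m(v')-\bar m(v)$. The left side is the same at $(v,w)$ and $(v',w+d)$. Thus

$$\varrho(v'-d-w)/\gamma(v')=\varrho(v-w)/\gamma(v)$$

on $W\cap(W-d)$. Lemma A.1 gives $d=v'-v$ and $\gamma(v')=\gamma(v)$. By connectedness, $\bar m(v)-v$ and $\gamma$ are constant on $V$. Since $m(0)=0$ and zero lies in the closure of $V$, we have $\bar m(v)=v$ on $V$.

Similarly, for nearby $\boldsymbol\xi,\boldsymbol\xi'\in\mathscr D^k$, let $d=\bar{\boldsymbol f}_1(\boldsymbol\xi')-\bar{\boldsymbol f}_1(\boldsymbol\xi)$. Then (A.1) gives $\varrho[v+d-\boldsymbol f_1(\boldsymbol\xi')]=\varrho[v-\boldsymbol f_1(\boldsymbol\xi)]$ on $V\cap(V-d)$. By Lemma A.1 and connectedness, $\bar{\boldsymbol f}_1=\boldsymbol f_1+c$ on $\mathscr D^k$.

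DGP.1 now yields $\gamma\tilde\varrho[A(\varepsilon-c)]=\varrho(\varepsilon)$ for all $\varepsilon\in\mathbb R^p$. So $\tilde\varrho$ is the density of $A(\varepsilon_t-c)$, and PS.3 forces $c=0$ and $AA^\top=I_p$.

**(iii) Conclusion.**

After multiplying the competitor by $A^\top$, we have $\tilde\varrho=\varrho$, and $\tilde{\boldsymbol f}_1=\boldsymbol f_1$ on $\mathscr D^k$. For bounded continuous $\chi$, equality of the laws of $o_1$ gives

$$\int\{\chi[o(f_0^{-1}(u))]-\chi[o(\tilde f_0^{-1}(u))]\}\varrho(u-w)\,\mathrm du=0,\qquad w\in W.$$

By DGP.3 and continuity, $o\circ f_0^{-1}=o\circ\tilde f_0^{-1}$. Thus $\psi:=f_0^{-1}\circ\tilde f_0$ is a relabelling, and applying $\psi^{-1}$ to the competitor gives the result. ∎

## B Proofs of the non-identification results

### B.1 Concealing a rearrangement

Let $\mathcal J$ be a nonempty finite set of lags, with $j:=\min\mathcal J\leq r$. Let $N$ satisfy

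$$\max\mathcal J+k_0\leq N\leq k-(r-j).$$

For $\boldsymbol\xi\in\mathbb R^{Np}$, define

$$\pi(\boldsymbol\xi):=\prod_{i\in\mathcal J}\lvert\det Df_0(\xi_i)\rvert\prod_{i=1}^{\max\mathcal J}\varrho[f_0(\xi_i)-\boldsymbol f_1(\xi_{i+1},\ldots,\xi_{i+k_0})].$$

This collects the factors of the path density that involve $s_{\mathcal J}=(s_i)_{i\in\mathcal J}$.

Let $\mathcal B=B_1\times\cdots\times B_N$ be a product of compact boxes. We require that $B_1\cap B_i=\emptyset$ for $i\geq2$, and $B_i\subset\{y<0\}$ for $i\in\mathcal J$.

**Lemma B.1.** *Suppose PS holds. Let $T:\mathbb R^{Np}\to\mathbb R^{Np}$ be Lipschitz, equal the identity off $\mathcal B$, map $\mathcal B$ into itself, and alter only $s_{\mathcal J}$. Suppose that it preserves the measure $\pi\,\mathrm ds_{\mathcal J}$, for a.e. value of the other coordinates. Let $T^{(i)}$ apply $T$ to lags $i+1,\ldots,i+N$. Then*

$$\delta:=\sum_{i=0}^{r-j}(\boldsymbol f_1\circ T^{(i)}-\boldsymbol f_1)$$

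*is an undetectable perturbation.*

*Proof.* Clearly $\delta$ is Lipschitz and involves at most $k$ lags. Consider paths that start from $\boldsymbol z_0\in\mathscr D^k$. Let $T_t$ apply $T$ to the window $(z_t,\ldots,z_{t-N+1})$, and call $t$ *active* if that window lies in $\mathcal B$. No date $t<\max\mathcal J$ is active, because the initial history is uncensored.

Since $B_1$ is disjoint from the other boxes, active windows never overlap. An active window stays in $\mathcal B$ when $T$ is applied to it, so no $T_t$ changes the set of active dates.

Put $\Lambda_n:=T_n\circ\cdots\circ T_1$, with $\Lambda_0$ the identity. The maps $T_t$ with $t<n-(r-j)$ alter only shadow rates dated $n-r$ or earlier, and these do not enter $\boldsymbol f_1(\boldsymbol z_n)$. Of the remaining dates $t\leq n$, at most one is active, because $r-j<N$. Hence

$$(\boldsymbol f_1+\delta)(\boldsymbol z_n)=\boldsymbol f_1[(\Lambda_nz)_n,\ldots,(\Lambda_nz)_{n-k+1}].\tag{B.1}$$

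Let $\tilde z$ be generated by the perturbed model, and let $P_n$ be the true law of the path up to date $n$. We claim that $\Lambda_n\tilde z$ has law $P_n$ up to date $n$. This is trivial for $n=0$.

Suppose it holds for $n$. By (B.1), $\tilde z_{n+1}$ is drawn from the true transition law evaluated at $\Lambda_n\tilde z$. So $\Lambda_n\tilde z$ has law $P_{n+1}$ up to date $n+1$. Moreover $T_{n+1}$ preserves $P_{n+1}$. Indeed, it is the identity if $n+1<\max\mathcal J$, and otherwise the coordinates that it alters have conditional density proportional to $\pi$. This proves the claim.

Finally, $\Lambda_n$ leaves the observables unchanged, so these have the same law in both models. ∎

### B.2 Folding a single shadow rate

Suppose that $\mathcal J=\{j\}$, and that $\pi$ is positive and Lipschitz on $\mathcal B$, after discarding any factor that does not involve $s_j$. Write $\mathcal B=[a,b]\times\Omega$, where $s_j\in[a,b]$ and $\omega\in\Omega$ collects the other coordinates. The conditional distribution function

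$$F_\omega(s):=\int_a^s\pi(u,\omega)\,\mathrm du\Big/\int_a^b\pi(u,\omega)\,\mathrm du$$

is jointly Lipschitz, with slope in $s$ bounded away from zero. So its inverse is also jointly Lipschitz.

Let $Z:[0,1]\to[0,1]$ be any Lipschitz map that preserves Lebesgue measure and fixes both endpoints. We join it to the identity by Alexander's trick: for $\theta\in[0,1]$,

$$Z_\theta(q):=\begin{cases}\theta Z(q/\theta)&\text{if }q<\theta,\\ q&\text{if }q\geq\theta.\end{cases}$$

Each $Z_\theta$ preserves Lebesgue measure and fixes the endpoints, and $(\theta,q)\mapsto Z_\theta(q)$ is Lipschitz.

Given an interior point $\omega^\ast$ of $\Omega$, choose a Lipschitz $\theta:\Omega\to[0,1]$ that equals one at $\omega^\ast$ and zero on $\partial\Omega$. On $\mathcal B$, let $T$ act by

$$s_j\mapsto F_\omega^{-1}\circ Z_{\theta(\omega)}\circ F_\omega(s_j).\tag{B.2}$$

This is the identity on $\partial\mathcal B$. Extended by the identity, it satisfies the conditions of Lemma B.1.

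In model (3.1), $\det Df_0(y,x)$ does not depend on $y<0$, and may be discarded from $\pi$. The construction then needs no further smoothness of $f_0$.

### B.3 Proof of Theorem 2.1

**(i).** Take $\mathcal J=\{r\}$ and $N=k$, as is permitted when $k\geq k_0+r$.

Consider the set where $s_r<0$ and $\partial\boldsymbol f_1/\partial s_r$ exists and is nonzero. It has positive measure. Otherwise $\boldsymbol f_1$ would be constant on almost every half-line $\{s_r\leq0\}$, and so by continuity on all of them. Choose $\boldsymbol\xi^\ast$ in this set, such that $f_0$ is $C^2$ near $\xi_r^\ast$, and $\xi_1^\ast\neq\xi_i^\ast$ for $i\geq2$.

A small box $\mathcal B$ centred at $\boldsymbol\xi^\ast=(s_r^\ast,\omega^\ast)$ meets the requirements of Section B.2. Let $Z$ interpolate linearly between the values $0,1,0,1$ at $0,\frac13,\frac23,1$. By Lemma B.1, $\delta=\boldsymbol f_1\circ T-\boldsymbol f_1$ is undetectable, and it is supported on $\mathcal B$.

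Suppose $\delta=0$. Then $G(q):=\boldsymbol f_1[F_{\omega^\ast}^{-1}(q),\omega^\ast]$ satisfies $G\circ Z=G$. The $n$th iterate of $Z$ vanishes at the points $2i/3^n$, so $G=G(0)$ on a dense set. Thus $G$ is constant, contrary to the choice of $\boldsymbol\xi^\ast$.

**(ii).** Take $\mathcal J=\{r,r+1\}$ and $N=k$, as is permitted when $k\geq k_0+r+1$. Choose $\boldsymbol\xi^\ast$ off the kinks, with $s_r^\ast,s_{r+1}^\ast<0$ and $\xi_1^\ast\neq\xi_i^\ast$ for $i\geq2$. On a small box $\mathcal B$ centred there, $\pi$ is positive and $C^\infty$.

Let $E$ be a $C^\infty$ function supported in the interior of $\mathcal B$, with $\partial E/\partial s_{r+1}\neq0$ at $\boldsymbol\xi^\ast$. Let $T_\theta$ be the time-$\theta$ flow of

$$\dot s_r=\pi^{-1}\,\partial E/\partial s_{r+1},\qquad\dot s_{r+1}=-\pi^{-1}\,\partial E/\partial s_r.$$

This vector field, multiplied by $\pi$, has zero divergence. Hence $T_\theta$ preserves $\pi\,\mathrm ds_r\mathrm ds_{r+1}$, and $\delta_\theta:=\boldsymbol f_1\circ T_\theta-\boldsymbol f_1$ is undetectable by Lemma B.1. It is $C^\infty$, is supported on $\mathcal B$, and tends to zero with all its derivatives as $\theta\to0$.

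Since $\partial\boldsymbol f_1/\partial s_{r+1}=0$ on $\mathcal B$, the derivative of $\delta_\theta(\boldsymbol\xi^\ast)$ at $\theta=0$ is $(\partial\boldsymbol f_1/\partial s_r)\dot s_r$. This is nonzero by LAG.2, so $\delta_\theta\neq0$ for all small $\theta\neq0$. ∎

### B.4 Proof of Theorem 3.2

Use the distribution function of $\nu$ to identify $((-\infty,0),\nu)$ with the unit interval under Lebesgue measure.

**(i).** Choose continuous, piecewise linear maps $Y_n:[0,1]\to[0,1]$ that fix the endpoints, have no flat pieces, and converge to $\zeta$ in measure. The distribution function $F_n$ of $Y_n$ is Lipschitz. It tends uniformly to the identity, because $\zeta$ is uniformly distributed. Thus $F_n\circ Y_n$ is Lipschitz, preserves measure, fixes the endpoints, and tends to $\zeta$ in measure.

Rescale this map to act on $[\eta_n,1-\eta_n]$, and extend it by the identity. If $\eta_n\downarrow0$ fast enough, the resulting maps $\zeta_n$ still tend to $\zeta$ in measure.

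Apply Section B.2 with $\mathcal J=\{1\}$, $N=k_0+1$ and $Z=F_n\circ Y_n$. Take $[a,b]$ to correspond to $[\eta_n,1-\eta_n]$, take $\omega^\ast$ from $(x_1,\boldsymbol z_0)$, and take $B_2,\ldots,B_N\subset\mathscr D$. At $\omega^\ast$, the map (B.2) is $\zeta_n$. Let $\delta_n$ be the resulting perturbation.

Each $T_t$ now alters only $y_t$, and preserves its law given $x_t$ and the past. The induction in Lemma B.1 therefore applies conditionally on $\tilde z_1=(y,x_1)$. It shows that later observables have their true law given $z_1=(\zeta_n(y),x_1)$. That is, $R_h^{\delta_n}=R_h\circ\zeta_n$.

For continuous $R$ on $[0,1]$, we have $R\circ\zeta_n\to R\circ\zeta$ in $L^1$. This extends to all $R\in L^1$ by approximation, since the maps preserve measure.

**(ii).** Let $G$ have the same distribution as $R_h$. Approximate each within $\eta$, in $L^1$, by step functions on a common partition into equal cells. Increasing rearrangement is a contraction in $L^1$, so the sorted step functions are within $2\eta$ of each other. Some permutation $\zeta$ of the cells therefore has $\lVert R_h\circ\zeta-G\rVert_{L^1}\leq4\eta$. By part (i), $G$ lies in the closure.

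Conversely, let $\delta$ be undetectable. Comparing the densities of $z_1$ on $\mathscr D$ gives $\delta(\boldsymbol z_0)=0$, by Lemma A.1. Let $w(y)$ and $\tilde w(y)$ be the values of $\boldsymbol f_1(\boldsymbol z_1)$ and $(\boldsymbol f_1+\delta)(\boldsymbol z_1)$ at $z_1=(y,x_1)$. Equating the densities of $(o_1,o_2)$ on $\{y_1<0<y_2\}$ gives

$$\int\{\varrho[v-\tilde w(y)]-\varrho[v-w(y)]\}\,\nu(\mathrm dy)=0,\qquad v\in V.$$

The Jacobians cancel, so by continuity this holds at every $x_1$. By Lemma A.1, $w$ and $\tilde w$ have the same $\nu$-distribution.

Now $R_1=\Gamma\circ w$ and $R_1^\delta=\Gamma\circ\tilde w$, where $\Gamma(u):=\mathbb E\chi[o(f_0^{-1}(u+\varepsilon_t))]$. So these also have the same distribution, a property that is preserved under $L^1$ limits. ∎

## C Proofs of the identification results

### C.1 Preliminaries

Suppose PS and DGP hold, and let $\delta\neq0$ be undetectable. Comparing the densities of $z_1$ on $\mathscr D$, Lemma A.1 shows that $\delta$ vanishes on $\mathscr D^k$, and hence on its closure.

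Among the points off the kinks at which $\delta\neq0$, call *minimal* those with the fewest negative $s_i$. Define the *age* of such a point as the sum of the indices $i$ for which $s_i<0$.

Given a minimal point $\boldsymbol\xi^\ast$, place $\xi_i^\ast$ at date $-i$, and let $S\subset\{-k,\ldots,-1\}$ be the set of censored dates. We consider paths that are censored exactly on $S$. The uncensored values at dates $-2k,\ldots,-k-1$ serve as the initial history, which we call the *presample*. Put

$$w_t:=\boldsymbol f_1(\boldsymbol z_{t-1}),\qquad\tilde w_t:=w_t+\delta(\boldsymbol z_{t-1}),\qquad L_n:=\prod_{t=-k}^n\varrho[f_0(z_t)-w_t],$$

and define $\tilde L_n$ likewise from $\tilde w_t$.

For $t\in S$, let $\mu_t(\mathrm dy):=\lvert\det Df_0(y,x_t)\rvert\,\mathrm dy$ on $(-\infty,0)$. For a.e. $x_t$, this density is bounded above and away from zero. For $A\subset S$, let $\mu_A$ be the product measure. An integral against $\mu_\emptyset$ simply means evaluation.

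**Lemma C.1.** *Let $A\subset S\cap[a,n]$, and let $G$ be bounded and continuous. Then*

$$\int G\prod_{t=a}^n\varrho[f_0(z_t)-w_t]\,\mathrm d\mu_A$$

*is bounded and continuous in the variables that are not integrated, when $(x_t)_{t\in S}$ is held fixed. The same holds with $\tilde w_t$ in place of $w_t$.*

*Proof.* By DGP.2, the integrand is at most a constant multiple of $\prod_{t\in A}(1+\lVert f_0(z_t)-w_t\rVert)^{-2}$ in absolute value. Since $f_0$ is bi-Lipschitz, $\int(1+\lVert f_0(y,x)-w\rVert)^{-2}\mathrm dy$ is bounded uniformly in $(x,w)$. Integrating from the latest date backwards gives boundedness.

A bounded change in the other variables changes each $f_0(z_t)-w_t$ by a uniformly bounded amount. So a multiple of the same bound dominates locally, and continuity follows by dominated convergence. ∎

Up to common Jacobian factors, $\int L_n\,\mathrm d\mu_S$ is the density of the observables on this censoring pattern. Observational equivalence, Fubini's theorem and Lemma C.1 imply that, for a.e. $(x_t)_{t\in S}$,

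$$\int(\tilde L_n-L_n)\,\mathrm d\mu_S=0\tag{C.1}$$

for all $n\geq0$ and all values of the uncensored $z_t$. Since $\{\delta\neq0\}$ is open, we may move $\boldsymbol\xi^\ast$ slightly so that its $(x_t)_{t\in S}$ has this property. These values are fixed from now on.

### C.2 Using later observations

Let $S':=S\cap(-\infty,-r]$, and let $y^\ast$ be the value of $y_{S'}$ at $\boldsymbol\xi^\ast$.

**Lemma C.2.** *Suppose LAG.2 holds, and that $\boldsymbol\xi^\ast$ is a minimal point of greatest age. Fix all variables dated $-k,\ldots,-1$, other than $y_{S'}$, at their values in $\boldsymbol\xi^\ast$. Then $-r\in S'$, and $w_0$ is a function $w_0(y_{-r})$ of $y_{-r}$ alone. There is a Lipschitz function $\zeta(y_{S'})\leq0$, not depending on the presample, such that*

$$\tilde w_0=w_0(\zeta),\qquad\zeta(y^\ast)\neq y^\ast_{-r}.$$

*For every presample and every bounded measurable $\chi$,*

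$$\int\chi(\zeta)\tilde L_{-1}\,\mathrm d\mu_{S'}=\int\chi(y_{-r})L_{-1}\,\mathrm d\mu_{S'}.\tag{C.2}$$

*Proof.* For $t\geq1$, the history $\boldsymbol z_{t-1}$ either has fewer censored dates than $\boldsymbol\xi^\ast$, or has as many and is older. Hence $\tilde w_t=w_t$ for $t\geq1$.

Put $S_n:=S\cap(-\infty,n-r]$. We show by downward induction on $n=r-1,\ldots,0$ that

$$\int(\tilde L_n-L_n)\,\mathrm d\mu_{S_n}=0\tag{C.3}$$

for all values of the uncensored variables, and of the shadow rates that are not integrated. For $n=r-1$, this is (C.1).

Suppose (C.3) holds for some $n\geq1$. We have

$$\tilde L_n-L_n=(\tilde L_{n-1}-L_{n-1})\,\varrho[f_0(z_n)-w_n].$$

By the definition of $r$, the only integrated variable that can enter $w_n$ is $y_{n-r}$. If $n-r\notin S$, we divide by the last factor. Otherwise, let

$$q(y_{n-r}):=\int(\tilde L_{n-1}-L_{n-1})\,\mathrm d\mu_{S_{n-1}}.$$

By Lemma C.1, $q$ is continuous and integrable. It does not involve $z_n$. As $f_0(z_n)$ ranges over $V$, Lemma A.1 shows that the image of $q\,\mathrm d\mu_{n-r}$ under $y_{n-r}\mapsto w_n$ is zero. That map is injective by LAG.2, so $q=0$. In both cases (C.3) holds for $n-1$.

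Now take $n=0$ in (C.3) and vary $z_0$. By Lemma A.1, the image of $\tilde L_{-1}\,\mathrm d\mu_{S'}$ under $\tilde w_0$ equals the image of $L_{-1}\,\mathrm d\mu_{S'}$ under $w_0$. Since $\tilde L_{-1}>0$ and $\tilde w_0$ is continuous, every value of $\tilde w_0$ lies in the closure of the range of $w_0$.

If $-r\notin S$, that range is a single point, and so $\delta(\boldsymbol\xi^\ast)=0$, a contradiction. Hence $-r\in S'$. By LAG.2 the range is closed, and $\zeta:=w_0^{-1}\circ\tilde w_0$ is Lipschitz and satisfies (C.2). Neither $w_0$ nor $\tilde w_0$ involves the presample. Finally, $\zeta(y^\ast)\neq y_{-r}^\ast$ because $\delta(\boldsymbol\xi^\ast)\neq0$. ∎

### C.3 Using earlier observations

**Lemma C.3.** *Suppose LAG.1 holds. Let $A\subset S$, and fix all variables dated $-k,\ldots,-1$ other than $y_A$. Let $G(y_A)$ be bounded and continuous, and let $O\subset\mathscr D$ be nonempty and open. Suppose that $\int GL_{-1}\,\mathrm d\mu_A=0$ for every presample with $z_{-k-1}\in O$. Then, with $\tau=k_0-k$,*

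$$\int G\prod_{u=\tau}^{-1}\varrho[f_0(z_u)-w_u]\,\mathrm d\mu_{A\cap[\tau,\infty)}=0\tag{C.4}$$

*for all negative values of $y_t$, $t\in A\cap(-\infty,\tau)$.*

*Proof.* We prove (C.4), for all such presamples, by induction on $\tau=-k,\ldots,k_0-k$. The first case is the hypothesis.

Suppose it holds for some $\tau<k_0-k$. No integrated variable enters $w_\tau$. If $\tau\notin A$, we divide by the factor dated $\tau$. If $\tau\in A$, then (C.4) reads

$$\int\varrho[f_0(y,x_\tau)-w_\tau]\,q(y)\,\mu_\tau(\mathrm dy)=0,$$

where $q$ is the left side of (C.4) for $\tau+1$. By Lemma C.1, $q$ is bounded and continuous.

The variable $z_{\tau-k_0}$ belongs to the presample. It enters $w_\tau$ but not $q$. By LAG.1, varying it moves $w_\tau$ over a set with nonempty interior. The image of $q\,\mathrm d\mu_\tau$ under the bi-Lipschitz map $y\mapsto f_0(y,x_\tau)$ has uniformly bounded variation on unit balls. So Lemma A.1 gives $q=0$. ∎

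### C.4 Proof of Theorem 2.2

Suppose that $\delta\neq0$.

**(i).** Take $\boldsymbol\xi^\ast$ to be a minimal point of least age. For $-k\leq t\leq-1$, the history $\boldsymbol z_{t-1}$ either has fewer censored dates, or has as many and is younger. Hence $\tilde L_{-1}=L_{-1}$.

By (C.1) with $n=0$, Lemma C.3 applies with $A=S$, $O=\mathscr D$ and $G=\varrho(v-\tilde w_0)-\varrho(v-w_0)$, for each $v\in V$. Here $\tau=0$, so $G=0$. Lemma A.1 then gives $\delta(\boldsymbol\xi^\ast)=0$, a contradiction.

**(ii).** Take $\boldsymbol\xi^\ast$ and $\zeta$ as in Lemma C.2. By compact support, there is a nonempty open $O\subset\mathscr D$ such that $\delta$ vanishes whenever one of its arguments lies in $O$. The variable $z_{-k-1}$ appears in $\boldsymbol z_{t-1}$ for every $t=-k,\ldots,-1$. So $z_{-k-1}\in O$ implies $\tilde L_{-1}=L_{-1}$.

By (C.2), Lemma C.3 applies with $A=S'$ and $G=\chi(\zeta)-\chi(y_{-r})$, for any bounded continuous $\chi$. If $k<k_0+r$, then $\tau>-r$, and no integration remains in (C.4). Hence $G=0$ for every such $\chi$, which contradicts $\zeta(y^\ast)\neq y_{-r}^\ast$.

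**(iii).** The same argument applies, but now $\tau=-r$. Fix the other elements of $y_{S'}$ at their values in $y^\ast$. Then (C.4) says that $y_{-r}\mapsto\zeta$ preserves a finite measure $\sigma$ on $(-\infty,0)$. The density of $\sigma$ is bounded above, and locally bounded away from zero.

Suppose that $\partial\tilde w_0/\partial y_{-r}=0$ at some point. By LAG.2, $\zeta$ then maps an interval of length $\eta$ about that point into one of length $o(\eta)$. This is incompatible with preserving $\sigma$. So the $C^1$ curve $\tilde w_0$ has nonzero derivative everywhere, and is locally injective.

It follows that $\zeta$ is locally injective, and hence strictly monotone. It is Lipschitz and unbounded below, and therefore increasing. Then $\sigma(-\infty,\zeta(y)]=\sigma(-\infty,y]$ for all $y<0$. So $\zeta(y)=y$, again a contradiction. ∎

### C.5 Proof of Theorem 3.1

If $k\geq k_0+r$, identification fails by the proof of Theorem 2.1(i), together with the last paragraph of Section B.2.

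Suppose therefore that $k<k_0+r$. LIN implies DGP and LAG.2. By Proposition 2.1, it suffices to rule out an undetectable $\delta\neq0$. Take $\boldsymbol\xi^\ast$ and $\zeta$ as in Lemma C.2. In model (3.1), $\mu_{S'}$ is a constant multiple of Lebesgue measure.

**(i) Claim: the presample can tilt $y_{-r}$ alone, by any amount.**

For $-k\leq t\leq-r$,

$$f_0(z_t)-w_t=b_t+\phi_0y_t^--\sum_{i=1}^r\phi_iy_{t-i}^-,\qquad b_t:=g_0(o_t)-g_1(o_{t-1},\ldots,o_{t-k_0}).$$

Since $f_0$ is injective, $\phi_0\neq0$. The linear part of this triangular system is therefore injective in $y_{S'}$, and

$$L_{-r}=c\exp\Big(\sum_{t\in S'}\lambda_ty_t-\tfrac12y_{S'}^\top My_{S'}\Big),\qquad\lambda_t=-\phi_0^\top b_t+\sum_{1\leq i\leq\min\{r,\,-r-t\}}\phi_i^\top b_{t+i}.$$

Here $M$ is positive definite and does not depend on the presample, and $c>0$ does not depend on $y_{S'}$.

For $t\in S'$ we have $t-k_0\leq-r-k_0<-k$, so $z_{t-k_0}$ belongs to the presample. This is where the order condition is used. The coefficient $\lambda_t$ involves no earlier date, and involves $z_{t-k_0}$ only through $\phi_0^\top b_t$.

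By LIN, we may therefore choose $z_{t-k_0}\in\mathscr D$ successively, from the latest $t\in S'$ to the earliest, so that $\lambda_{-r}$ equals any given $\lambda\in\mathbb R$ and every other $\lambda_t$ is zero. We hold the rest of the presample fixed. Then

$$L_{-r}=c_\lambda\exp\big(\lambda y_{-r}-\tfrac12y_{S'}^\top My_{S'}\big).\tag{C.5}$$

**(ii) Claim: the remaining factors are controlled uniformly in $\lambda$.**

For $t\leq-r$, the history $\boldsymbol z_{t-1}$ omits the censored date $-r$. By minimality, $\tilde w_t=w_t$. Hence $\tilde L_{-r}=L_{-r}$.

For $-r<t\leq-1$, $w_t$ involves only dates later than $-r-k_0$, and so does not depend on $\lambda$. Its counterpart $\tilde w_t$ may do so. However, $\delta$ is Lipschitz and vanishes on the closure of $\mathscr D^k$, whence

$$\lVert\tilde w_t-w_t\rVert\leq\operatorname{Lip}(\delta)\sum_{u\in S}\lvert y_u\rvert$$

for every presample. Thus on any bounded set of $y_{S'}$, we have $\tilde L_{-1}\geq c_1L_{-r}$, with $c_1>0$ not depending on $\lambda$. Also $L_{-1}\leq L_{-r}$ everywhere, because the standard Gaussian density is bounded by one.

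**(iii) Conclusion.**

Put $\zeta^\ast:=\zeta(y^\ast)$ and $\eta:=\lvert y_{-r}^\ast-\zeta^\ast\rvert/3>0$. Choose a bounded neighbourhood of $y^\ast$ on which $\lvert\zeta-\zeta^\ast\rvert\leq\eta$ and $\lvert y_{-r}-y_{-r}^\ast\rvert\leq\eta$.

In (C.2), take $\chi$ to be the indicator of $[\zeta^\ast-\eta,\zeta^\ast+\eta]$, and restrict the left integral to that neighbourhood. Using (C.5) and step (ii), and cancelling $c_\lambda$, we obtain

$$c_2\exp(\lambda y_{-r}^\ast-\lvert\lambda\rvert\eta)\leq c_3\exp(\lambda\zeta^\ast+\lvert\lambda\rvert\eta)$$

for all $\lambda\in\mathbb R$, where $c_2,c_3\in(0,\infty)$ do not depend on $\lambda$.

Giving $\lambda$ the sign of $y_{-r}^\ast-\zeta^\ast$ yields $c_2\mathrm e^{\lvert\lambda\rvert\eta}\leq c_3$, which fails for large $\lvert\lambda\rvert$. Hence $\delta=0$, and the model is identified. ∎
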